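# Worst-Case Architecture Search Needs Almost the Whole Dataset, Even When Only a Logistic Last Layer Is Trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Architecture search often ranks its candidates on part of the data and then retrains the winner on all of it. We determine how large that part must be in the worst case when only the last layer is trained. The features have norm at most one, the number of candidates is fixed, and retraining on $N$ examples minimizes the mean cross-entropy with weight decay $\lambda/N$. For every fixed $\lambda>0$, a search that sees $n$ of the examples can have vanishing regret, uniformly over distributions and feature maps, if and only if $n/N\to1$. If $\lambda$ is a sufficiently small constant, the failure can be nearly total. One candidate then reaches almost zero test loss and all others are almost at chance, yet 99% of the data identify the good one hardly better than a random guess. For the hinge loss and weights of norm at most $B$, we show that estimating the optimal loss to accuracy $\epsilon$ takes $\Theta(B^2/\epsilon^2)$ examples for large $B$ and small $\epsilon$, as many as learning. The lower bounds embed a secret sharing scheme in a convex training problem.

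## I. Introduction

Differentiable architecture search (DARTS) [2] trains the weights on one half of the data and updates the architecture on the other half. Other methods search on a small proxy dataset [4]. In both cases the selected architecture is judged after it has been retrained on more data. Xue, Qi and Xin [1] regard the use of half the data as a weakness of first-order DARTS. Their relaxed method, RARTS, couples two networks so that the whole dataset takes part in the search. Their analysis concerns the convergence of the iteration, and leaves a statistical question open: *does choosing an architecture require as much data as training it?*

When training is convex and regularized, there is good reason to expect that it does not. On a discrete domain, the Bayes error can be estimated from fewer examples than are needed to approach it [9], [10]. For least squares with a bounded spectrum and bounded coefficients, the saving is polynomial in the dimension [11]. Kong and Valiant [11] ask how far such savings extend to other losses.

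We show that, without assumptions on the distribution, they do not extend to the two standard classification losses. Throughout, the features have norm at most one, only the last layer is trained, and the number of candidates is fixed.

- **An exact threshold (Theorem 1).** For cross-entropy with weight decay $\lambda/N$ and any fixed $\lambda>0$, the minimax regret of a search that sees $n\le N$ examples tends to zero exactly when $n/N\to1$.
- **Nearly total failure (Theorem 2).** Fix $\delta,\epsilon>0$ and let $\lambda$ be a small enough constant. With $N/(1+\delta)$ examples, no search beats random choice by more than $\epsilon$, even when one candidate will reach expected test loss $\epsilon$ and no other can improve on the zero predictor by more than $\epsilon$. The candidates differ in a single channel, the labels are noiseless, and the input distribution is known.
- **Evaluation costs as much as learning (Theorem 3).** For large $B$ and small $\epsilon$, estimating the optimal hinge loss over the ball of radius $B$ takes $\Theta(B^2/\epsilon^2)$ examples.

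The obstruction is not a rare influential example: Section III-C shows that the logistic test loss is stable under the removal of $o(N)$ examples. It arises because a convex learner can decode an error-correcting code that hides its message from a slightly smaller sample.

## II. Related work

### A. Data splitting and learning curves

MiLeNAS [3] and RARTS [1] bring both halves of the data into the architecture update. Learning curve methods [4], [5] predict the effect of more data from a fitted model of the curve. A recent paper [6] quantifies the instability of continuing a population ridge curve from approximate values of that curve. Our lower bounds allow arbitrary computation on the raw examples.

For leave-one-out validation, uniform stability [13] gives an error bound of order $1/\lambda$ in our scaling, which does not vanish. Consistency in high dimension is known under assumptions on the design, such as Gaussianity [14]. Our upper bound assumes only bounded features. It uses the self-concordance of the logistic loss [16] and a covariance identity from the stability literature [15].

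### B. Estimating a loss without reaching it

The number of unseen species can be extrapolated from $n$ to $2n$ observations [7], and in fact to order $n\log n$ [8]. At fixed accuracy, the Bayes error on $d$ symbols can be estimated from $\Theta(d/\log d)$ examples [9], [10]. This is the case of one-hot features in Theorem 3, with $d=B^2$. To our knowledge it gave the best earlier lower bound for that problem, which loses a factor $\log B$. A similar factor appears in the lower bound for testing halfspaces in [12]. That problem concerns classification error, which we do not treat.

Kong and Valiant [11] also prove a linear lower bound for least squares, but it drops the bound on the coefficients. Our bounds hold at the norm at which learning is possible.

Our construction combines recursive threshold secret sharing [17], [18], linear programming decoding [19], and the detection threshold for one shifted Gaussian coordinate [21]. Tree formulas over non-binary alphabets were used for testing lower bounds in [20].

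## III. Methodology

### A. Data splitting and retraining

A *supernet* is a map $\phi$ from inputs to the unit ball of a Euclidean space of any finite dimension. Its coordinates are *channels*. An architecture $\alpha\in\{1,\dots,M\}$ keeps a subset of the channels, giving a feature map $\phi_\alpha$. For an example $(x,y)$ with $y=\pm1$, put $z=y\phi_\alpha(x)$. We call $\langle w,\phi_\alpha(x)\rangle$ the *score* and $\langle w,z\rangle$ the *margin*.

The loss is the logistic loss $\ell(t)=\log(1+e^{-t})$ or the hinge loss $\ell(t)=(1-t)_+$. Both are convex, nonincreasing and 1-Lipschitz, and satisfy $t_-\le\ell(t)\le e^{-t}$, where $t_\pm=\max(\pm t,0)$. The test loss is $L(w,\alpha)=\mathbb E\,\ell(\langle w,z\rangle)$. For an i.i.d. sample $S$, define

$$
\Phi_S(w)=\sum_{i\in S}\ell(\langle w,z_i\rangle)+\lambda\|w\|^2,\qquad w_S=\arg\min\Phi_S,\qquad R_S(\alpha)=L(w_S,\alpha).
$$

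We omit $\alpha$ when it is fixed. Three standard facts will be used:

$$
\|w_S-w_{S\setminus i}\|\le\frac1{2\lambda},\qquad \Phi_S(w_S)\le|S|,\qquad \mathbb ER_S\le1+\frac1{2\lambda}.\tag{1}
$$

The first follows from strong convexity and the second from comparison with $w=0$. The third follows from these two by exchangeability.

Let $|S|=N$. A *search rule* knows the supernet, the architectures, $\lambda$ and $N$. It sees the first $n\le N$ examples and returns $\hat\alpha$, possibly at random. The minimax regret is

$$
\mathcal R(n,N)=\inf_{\text{rules}}\ \sup\ \mathbb E\Big[R_S(\hat\alpha)-\min_\alpha R_S(\alpha)\Big],
$$

where the supremum is over supernets, lists of $M$ architectures and data distributions.

**Theorem 1.** *Let $\ell$ be the logistic loss, and fix $\lambda>0$ and $M\ge2$. For any $n=n(N)\le N$, we have $\mathcal R(n,N)\to0$ as $N\to\infty$ if and only if $n/N\to1$.*

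Sufficiency is proved in Section III-C and necessity in Section IV-C.

### B. Search algorithm

Let $S'$ consist of the $n$ visible examples. The algorithm returns an architecture that minimizes the leave-one-out loss

$$
\mathrm{CV}_{S'}(\alpha)=\frac1n\sum_{i\in S'}\ell(\langle w_{S'\setminus i},z_i\rangle).
$$

Its regret is at most $2\sum_\alpha\mathbb E|\mathrm{CV}_{S'}(\alpha)-R_S(\alpha)|$, so we may study one architecture at a time.

### C. Convergence analysis

In this subsection $\ell$ is logistic and $C$ depends only on $\lambda$. We use $|\ell'''|\le\ell''\le1$ and $\ell'(t)^2=e^{-t}\ell''(t)$. Put

$$
t_i=\langle w_S,z_i\rangle,\qquad h_i=\ell''(t_i),\qquad \Delta_i=w_{S\setminus i}-w_S,\qquad S_A=\{i\in S:t_i\ge-A\}.
$$

By (1), $|S\setminus S_A|\le|S|/A$. A single displacement $\Delta_i$ can have constant length. The next lemma shows that few of them can point in the same direction.

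**Lemma 1.** *For every sample, every $A>0$ and every $\|z\|\le1$,*

$$
\sum_{j\in S}h_j\langle z_j,\Delta_i\rangle^2\le C\quad(i\in S),\qquad\qquad \sum_{i\in S_A}\langle z,\Delta_i\rangle^2\le Ce^A .
$$

*Proof.* We have $\nabla\Phi_S(w_{S\setminus i})=b_iz_i$ with $b_i=\ell'(t_i+\langle z_i,\Delta_i\rangle)$. Here $|b_i|\le1$, and $b_i^2\le Ce^Ah_i$ for $i\in S_A$. For $0\le u\le1$, define $\Delta_i(u)$ by

$$
\nabla\Phi_S(w_S+\Delta_i(u))=ub_iz_i .
$$

Then $\Delta_i(0)=0$, $\Delta_i(1)=\Delta_i$ and $\|\Delta_i(u)\|\le1/(2\lambda)$. Hence $h_{ij}=\ell''(t_j+\langle z_j,\Delta_i(u)\rangle)$ satisfies

$$
h_j\le Ch_{ij},\qquad |h_{ij}-h_j|\le Ch_j|\langle z_j,\Delta_i(u)\rangle| .
$$

Differentiation gives $(2\lambda I+\sum_jh_{ij}z_jz_j^\top)\dot\Delta_i=b_iz_i$. Pairing with $\dot\Delta_i$ gives $\sum_jh_j\langle z_j,\dot\Delta_i\rangle^2\le C$, and the first claim follows by integration.

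Let $v=\nabla^2\Phi_S(w_S)^{-1}z$. Then $\sum_jh_j\langle v,z_j\rangle^2\le C$, and

$$
\langle z,\dot\Delta_i\rangle=b_i\langle v,z_i\rangle-\sum_j(h_{ij}-h_j)\langle v,z_j\rangle\langle z_j,\dot\Delta_i\rangle .
$$

By Cauchy–Schwarz, the square of the last sum is at most $C\sum_jh_j\langle v,z_j\rangle^2\langle z_j,\Delta_i(u)\rangle^2$. Put $\Gamma(u)=\sup_{\|z\|\le1}\sum_{i\in S_A}\langle z,\Delta_i(u)\rangle^2$. Summing over $i\in S_A$ gives

$$
\sum_{i\in S_A}\langle z,\dot\Delta_i\rangle^2\le Ce^A+C\Gamma(u).
$$

Therefore $\Gamma(u)\le Ce^A+C\int_0^u\Gamma$, and Gronwall's inequality finishes the proof. ∎

**Lemma 2.** *$\mathbb E|\mathrm{CV}_S-R_S|\le C/\sqrt{\log N}$ for $N\ge3$.*

*Proof.* Lemma 1 with $A=\frac12\log N$ gives

$$
\frac1N\sum_{i\in S}\langle z,\Delta_i\rangle^2\le\frac C{\log N}\qquad(\|z\|\le1).\tag{2}
$$

In particular $\mathbb E|R_{S\setminus i}-R_S|\le C/\sqrt{\log N}$.

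Put $\xi_i=\ell(\langle w_{S\setminus i},z_i\rangle)-R_{S\setminus i}$. By (1), the loss here is at most $C\sqrt N$ and has mean at most $C$, so $\mathbb E\xi_i^2\le C\sqrt N$. Let $\xi_i^j$ be the same quantity with example $j$ also removed from training. Both $\xi_i$ and $\xi_i^j$ have mean zero over $z_i$, and $\xi_i^j$ does not depend on $z_j$. Thus, for $i\ne j$,

$$
\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\mathbb E\langle z_i,w_{S\setminus i}-w_{S\setminus\{i,j\}}\rangle^2\le\frac C{\log N},
$$

by exchangeability and (2) applied to $S\setminus i$. Hence $\mathbb E(N^{-1}\sum_i\xi_i)^2\le C/\log N$. ∎

*Proof of sufficiency in Theorem 1.* By Lemma 2 and (1), it suffices to show that $\mathbb E|N\,\mathrm{CV}_S-n\,\mathrm{CV}_{S'}|=o(N)$, uniformly, when $n/N\to1$. Primed quantities refer to training on $S'$. Write

$$
N\,\mathrm{CV}_S=\sum_{i\in S}\ell(t_i)+\sum_{i\in S}\chi_i,\qquad \chi_i=\ell(t_i+\langle z_i,\Delta_i\rangle)-\ell(t_i),\qquad|\chi_i|\le C .
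$$

Let $Q=\sum_{j\in S\setminus S'}\ell(\langle w_{S'},z_j\rangle)$. By (1), $\mathbb EQ\le C(N-n)$. For $j\in S'$ put $d_j=|\ell'(t_j)-\ell'(t_j')|$. Adding the gaps $\Phi_S(w_{S'})-\Phi_S(w_S)$ and $\Phi_{S'}(w_S)-\Phi_{S'}(w_{S'})$ gives

$$
2\lambda\|w_S-w_{S'}\|^2+\sum_{j\in S'}d_j|t_j-t_j'|\le Q.\tag{3}
$$

Also $0\le\Phi_S(w_S)-\Phi_{S'}(w_{S'})\le Q$. So the two total training losses differ by at most $Q+C\sqrt{NQ}$. Moreover $\sum_{j\in S'}d_j\le\sqrt{NQ}$, because $d_j\le|t_j-t_j'|$.

It remains to compare $\chi_i$ with $\chi_i'$. Let $D_t(u)=\ell(t+u)-\ell(t)-\ell'(t)u$. For $|u|\le1/(2\lambda)$, both $\ell'$ and $\ell''$ change by at most $Cd_j$ between $t_j+u$ and $t_j'+u$. Consequently

$$
|\chi_i-\chi_i'|\le Cd_i+\|\Delta_i-\Delta_i'\|,\qquad |D_{t_j}(u)-D_{t_j'}(u)|\le Cd_ju^2 .
$$

The vector $\Delta_i$ minimizes the strongly convex function

$$
\sum_{j\in S\setminus i}D_{t_j}(\langle z_j,\Delta\rangle)+\lambda\|\Delta\|^2-\ell'(t_i)\langle z_i,\Delta\rangle,
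$$

and $\Delta_i'$ minimizes its primed version. Set $d_j=1$ for $j\notin S'$. Comparing the two functions at their minimizers gives

$$
\|\Delta_i-\Delta_i'\|^2\le Cd_i+C\sum_{j\in S}d_j\big(\langle z_j,\Delta_i\rangle^2+\langle z_j,\Delta_i'\rangle^2\big).
$$

Fix $0<\eta\le1$. If $j\in S'$ and $|t_j-t_j'|\le\eta$, then $d_j\le e\eta\min(h_j,h_j')$. By (3), the other $d_j$ sum to at most $Q/\eta+N-n$. Apply the first bound of Lemma 1 to the former indices and the second bound to the latter:

$$
\frac1N\sum_{i\in S_A\cap S_A'}\|\Delta_i-\Delta_i'\|^2\le C\Big(\sqrt{Q/N}+\eta+e^A\,\frac{Q/\eta+N-n}N\Big).
$$

At most $2N/A+N-n$ indices lie outside $S_A\cap S_A'$. Take expectations, let $n/N\to1$, and then let $\eta\to0$ and $A\to\infty$. ∎

### D. A solvable secret sharing model

All three lower bounds use the following model.

**Symbols.** Put $q_i=2(i+1)^2$. Consider a forest with levels $0,\dots,J$. A node at level $i\ge1$ has one child for each map $\pi:\mathbb Z_{q_i}\to\mathbb Z_{q_{i-1}}$. The nodes at level 0 are called *blocks*. A level-$i$ node has $K_i=\prod_{j=1}^iq_{j-1}^{q_j}\ge256^i$ blocks below it.

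Given a target size $G_0\to\infty$, take $J=\lceil2\log_2\log G_0\rceil$ and $\lceil G_0/K_J\rceil$ trees. Since $\log K_J=O(J^3\log J)$, the number of blocks is $G\sim G_0$.

Draw $\alpha^*$ uniformly from $\{1,\dots,M\}$ and give it to every root as its symbol. For large $G$ these values are distinct in $\mathbb Z_{q_J}$. A level-$i$ node $v$ with symbol $a_v$ draws an independent uniform $r_v\in\mathbb Z_{q_{i-1}}$, and gives the symbol $r_v+\pi(a_v)$ to its child $\pi$. Each block receives a bit.

**Lemma 3.** *There is an absolute constant $p_0>0$ with the following property. Suppose that, given the symbols, each block $v$ produces an independent observation whose law depends only on $a_v$. If the two possible laws are within $p_0$ in total variation, then every guess of $\alpha^*$ from the observations succeeds with probability at most $1/M+o(1)$ as $G\to\infty$.*

*Proof.* The two laws have a common component of mass $1-p_0$. So the observations can be simulated by revealing each bit independently with probability $p_0$. Call a block *exposed* if its bit is revealed. Call a higher node exposed if at least two of its children are.

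Fix the set of revealed blocks. If a node is not exposed, the law of the revealed bits below it does not depend on its symbol. Indeed, by induction at most one child's symbol matters, and that symbol is uniform.

Let $p_i$ be the probability that a level-$i$ node is exposed. Then $p_i\le(q_{i-1}^{q_i}p_{i-1})^2$, so

$$
2^{-J}\log p_J\le\log p_0+\sum_{i\ge1}2^{1-i}q_i\log q_{i-1}.
$$

The series converges, and we choose $p_0$ to make the right side equal to $-1$. Some root is then exposed with probability at most $Ge^{-2^J}=o(1)$. ∎

When applying Lemma 3, we give the search a Poisson number of examples with mean $n+n^{2/3}$. This is at least $n$ with probability $1-o(1)$, and it makes the counts of distinct examples independent.

**Checks.** Introduce a real variable $s$. At each node $v$ of level $i\ge1$, introduce real variables $f_v(a,r)$ for $(a,r)\in\mathbb Z_{q_i}\times\mathbb Z_{q_{i-1}}$. For a candidate $\alpha$, the *inflow* of a root $v$ is $I_v(a)=s\mathbf 1\{a=\alpha\}$. The inflow of the child $v'$ of $v$ indexed by $\pi$ is

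$$
I_{v'}(a')=\sum_{(a,r):\ r+\pi(a)=a'}f_v(a,r).
$$

The *checks* at $v$ are the linear forms

$$
f_v(a,r)\qquad\text{and}\qquad\sum_rf_v(a,r)-I_v(a).
$$

Each application adds variables and checks at the blocks. Let $V_v$ be the sum of the negative parts of the checks at $v$. Let $F_v=\sum_{a\ne a_v}I_v(a)$ be the inflow on wrong symbols. Write $V_i$ and $F_i$ for their averages over level $i$, and put $V=\sum_{i=0}^JV_i$.

If $\alpha=\alpha^*$, take $s=1$ and let $f_v$ be the indicator of $(a_v,r_v)$. Then all these checks are nonnegative, and each $I_v$ is the indicator of $a_v$. We call this assignment the *witness*.

**Lemma 4.** *If $\alpha\ne\alpha^*$, every real assignment satisfies $F_0\ge\theta s-\sum_{i\ge1}V_i$, where $\theta=\prod_{i<J}(1-1/q_i)\in[\frac14,\frac12]$.*

*Proof.* Let $v$ have level $i\ge1$. In the average of $F_{v'}$ over its children, the coefficient of $f_v(a,r)$ is the fraction of maps $\pi$ with $r+\pi(a)\ne r_v+\pi(a_v)$. This equals $1-1/q_{i-1}$ if $a\ne a_v$, and lies in $[0,1]$ otherwise. Hence

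$$
F_{i-1}\ge(1-1/q_{i-1})F_i-V_i .
$$

Iterate from $F_J=s$. Finally, $\theta\ge\frac12\prod_{j\ge2}(1-j^{-2})=\frac14$. ∎

**Examples.** Let $\kappa_i$ be the number of checks at a level-$i$ node, so that $\kappa_i=q_i(q_{i-1}+1)$ for $i\ge1$. Put $\nu_i=2^{-\min(i+1,J)}$, so that $\sum_i\nu_i=1$. Choose parameters $\mu>0$, $\rho\ge1$ and $b\in\{0,1\}$.

Each level-$i$ check $l$ becomes an example with label $+1$ and margin $bs+(\rho\kappa_i/\nu_i)\,l$. The level-$i$ checks share probability $\mu\nu_i$ equally. Their probabilities $p_l$ satisfy

$$
p_l\ge\frac{\mu}{2\kappa_0G},\qquad\qquad\sum_i\sum_{l\text{ at level }i}p_l\,\frac{\rho\kappa_i}{\nu_i}\,l_-=\mu\rho V.\tag{4}
$$

In every application, a block has at most $\kappa_0$ variables, and the witness gives them values in $\{0,1\}$. Block checks have coefficients in $\{0,\pm1\}$, except for a coefficient of size at most $\kappa_0$ on $s$. Every further example has a coefficient on $s$ that is bounded independently of $G$. It involves at most one other variable, with coefficient at most $\rho\kappa_0^2$.

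To normalize the features, let the weight corresponding to a level-$i$ variable be $3^iT$ times that variable. Here $T=C\rho\kappa_0^2$ with $C$ a large absolute constant. Let the weight corresponding to $s$ be $T_ss$, where $T_s^2=T^2\sum_i9^i\kappa_iG/K_i$. The witness $w^*$ then satisfies

$$
\|w^*\|^2\le2T_s^2,\qquad G\le T_s^2\le C'\rho^2\kappa_0^5\,G,\tag{5}
$$

with $C'$ absolute. The checks grow stronger with the level, but the higher levels have so few nodes that the squared norm stays $O(G)$.

Only the coefficients of $s$ depend on $\alpha$. The supernet therefore has one channel for each other variable, together with $M$ versions of the channel $s$. Architecture $\alpha$ keeps the $\alpha$-th version. The supernet does not depend on the symbols.

A level-$i$ check involves at most $\kappa_i+\kappa_{i+1}$ variables besides $s$, all at levels $i$ and $i+1$. By the choice of $T$, every example has norm at most $1/2$ on the shared channels. Its norm on the other $M$ channels is at most $G^{-1/2+o(1)}$. Hence $\|\phi\|\le1$ for large $G$.

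Finally, we need to pass from training loss to test loss. Call an example *starved* if its frequency in $S$ is less than half its probability.

**Lemma 5.** *Let $\mathcal Z$ be a set of examples, each of probability at least $p$. Let $\psi_z(w)\ge0$ be 1-Lipschitz in $w$ and vanish for $z\notin\mathcal Z$. Put $W(w)=\mathbb E_z\psi_z(w)$. Let $\widehat W_N$ be the sample mean of $\psi_z(w_S)$ over a training set $S$ of size $N$. Then*

$$
\mathbb EW(w_S)\le2\,\mathbb E\widehat W_N+\mathbb E\widehat W_{N+1}+e^{-Np/8}/(2\lambda).
$$

*Proof.* The examples that are not starved contribute at most $2\widehat W_N$. Each example in $\mathcal Z$ is starved with probability at most $e^{-Np/8}$. For a fresh example $z$ that is starved, use $\psi_z(w_S)\le\psi_z(w_{S\cup z})+1/(2\lambda)$ and exchangeability. ∎

## IV. Search for width

In each instance below, the search has to decide which one of $M$ channels to keep.

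### A. Nearly total failure with noiseless labels

**Theorem 2.** *Let $\ell$ be the logistic or hinge loss, let $\delta,\epsilon\in(0,1)$, and let $M\ge2$. There is $c>0$ such that the following holds for all large $n$, all $N\ge(1+\delta)n$ and all $0<\lambda\le cN/n$. There are $M$ architectures and a prior on data distributions, each with deterministic labels and the same input marginal, such that:*

1. *under each distribution, one architecture $\alpha^*$ has $\mathbb ER_S(\alpha^*)\le\epsilon$;*
2. *every other architecture has $L(w,\alpha)\ge\ell(0)-\epsilon$ for all $w$;*
3. *every rule that sees $n$ examples returns $\alpha^*$ with probability at most $1/M+\epsilon$ under the prior.*

*Proof.* Take $\mu=\epsilon/2$, $\rho=8/\mu$ and $b=1$. Let $\Lambda=2k+1$ be a large constant.

Each block $v$ has two groups of $\Lambda$ inputs, called *voters*, indexed by $a\in\{0,1\}$. In group $a_v$, a uniformly random set of $k+1$ voters has label $+1$. In the other group, a uniformly random set of $k$ voters has label $+1$. All remaining voters have label $-1$.

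Each voter has its own variable $u$, probability $p'=\mu/(2\Lambda^2G)$, and score $\rho'u-s$, where $\rho'=16\Lambda^2/\mu$. Thus $p'\rho'=8/G$. The $\kappa_0=4\Lambda+2$ checks of the block are

$$
u\quad\text{and}\quad s-u\quad\text{for each voter},\qquad\qquad\sum_{\text{group }a}u-ks-I_v(a)\quad\text{for }a=0,1 .
$$

The remaining probability, at least $1-2\mu$, goes to one *main example* with label $+1$ and margin $s$. Choose $G$ so that $np'\to\tau:=(1-\delta/8)\log\Lambda$.

*Claim 2.* If $s\le0$, the main example alone gives $L\ge(1-2\mu)\ell(0)$. Suppose $s>0$, and let $U$ be $1/G$ times the sum of $u_+$ over all negative voters. The wrong group of each block has only $k$ positive voters, so the block checks give $F_0\le V_0+U$. Lemma 4 then gives $V+U\ge s/4$.

By (4) and $\ell(t)\ge t_-$, the checks and negative voters contribute at least $8(V+U)-2\mu s\ge s$ to $L$. The main example contributes at least $(1-2\mu)\ell(0)-s$. Since $\ell(0)\le1$, the claim follows.

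*Claim 3.* Each voter is unseen independently, with probability tending to $\Lambda^{-1+\delta/8}$. Fix an integer $j$. As $\Lambda\to\infty$, a group has at least $j$ unseen voters with probability tending to one. Reveal all its labels except those of $j$ unseen voters.

The revealed labels are uniform given their number of positives. According to the bit of the block, this number is $k-H$ or $k+1-H'$. Both $H$ and $H'$ converge in law to $\mathrm{Bin}(j,\frac12)$, which is within $1/\sqrt j$ of its unit shift in total variation. Taking $j$ and then $\Lambda$ large, we can apply Lemma 3.

*Claim 1.* Extend the witness by $u=1$ on positive voters and $u=0$ on negative voters. Every margin is then at least 1. Let $s_0\ge1$ be a constant, and first suppose that

$$
\lambda=\frac{Ne^{-s_0}}{2s_0^2T_s^2}.
$$

By (5), this value is at least $cN/n$ with $c=c'(\epsilon,s_0)\Lambda^{-3}$. Any smaller $\lambda$ reduces to this one by shrinking all features by a common factor.

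Comparison with $s_0w^*$ shows that the trained weights have mean training loss at most $2e^{-s_0}$ and satisfy $|s|\le2s_0$. The loss bound also holds with $N+1$ examples. Let $W$ be the part of the test loss due to the checks and the main example. By (4), each of these has expected count at least $\Lambda$ when $\Lambda$ is large. Lemma 5 gives

$$
\mathbb EW\le6e^{-s_0}+e^{-\Lambda/8}/(2c).
$$

Choose $\vartheta\in(0,1)$ with $(1+\delta)(1-\vartheta+\vartheta\log\vartheta)>1+\delta/2$. Voters with frequency at least $\vartheta p'$ contribute at most $2e^{-s_0}/\vartheta$ to the test loss. By Chernoff's bound, a voter has lower frequency with probability at most $e^{-(1+\delta/2)\tau}\le\Lambda^{-1-\delta/4}$.

The loss of such a voter is at most $1+|s|+\rho'|u|$. Let $\ell_1$ and $\ell_2$ be the losses on its checks $u$ and $s-u$. Then

$$
|u|\le|s|+u_-+(s-u)_-\le2|s|+\frac{\ell_1+\ell_2}{2\rho\kappa_0}.
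$$

The number $p'\rho'/(2\rho\kappa_0)$ is exactly the probability of a block check. There are $2\Lambda G$ voters, so those of low frequency contribute at most $\mathbb EW+112s_0\Lambda^{-\delta/4}$ in expectation. Altogether,

$$
\mathbb ER_S(\alpha^*)\le(12+2/\vartheta)e^{-s_0}+e^{-\Lambda/8}/c+112s_0\Lambda^{-\delta/4}.
$$

Choose $s_0$ large, and then $\Lambda$ large. ∎

### B. The cost of evaluating an architecture

The remaining two instances use a different block. It has states $\omega\in\{0,1\}\times\{1,\dots,\Lambda\}$, variables $f_v(\omega)$, and the $\kappa_0=2\Lambda+3$ checks

$$
f_v(\omega),\qquad s-\sum_\omega f_v(\omega),\qquad\sum_jf_v(a,j)-I_v(a).
$$

Its *planted state* is $\omega_v=(a_v,j_v)$, where $j_v$ is independent and uniform. The witness takes $f_v$ to be the indicator of $\omega_v$.

Write $\operatorname{avg}$ for the average over blocks, and put $X=\operatorname{avg}f_v(\omega_v)$. The witness has $X=1$. The form $s-f_v(\omega_v)-F_v$ is a sum of distinct checks at $v$. Hence Lemma 4 gives

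$$
X\le(1-\theta)s+V\le\tfrac34+|s-1|+V\qquad(\alpha\ne\alpha^*).\tag{6}
$$

**Theorem 3.** *Let $\ell$ be the hinge loss and put $\mathrm{OPT}_B(\alpha)=\min_{\|w\|\le B}L(w,\alpha)$. Let $B$ exceed a large absolute constant, and let $0<\epsilon\le1/200$. In the worst case, $\Theta(B^2/\epsilon^2)$ examples are necessary and sufficient to do either of the following with probability $2/3$:*

- *estimate $\mathrm{OPT}_B(\alpha)$ within $\epsilon$;*
- *select from two architectures one whose $\mathrm{OPT}_B$ is within $\epsilon$ of the better value.*

*The lower bound holds even when the input marginal is known.*

*Proof.* Over the ball of radius $B$, the expected uniform deviation of the empirical loss from $L$ is $O(B/\sqrt n)$ [22]. This proves sufficiency.

For necessity take $M=2$, $\Lambda=1$, $\mu=1/12$, $\rho=12$, $b=1$ and $\beta=96\epsilon$. For each pair $(v,\omega)$, add an input of probability $1/(8G)$ and score $f_v(\omega)$, whose label has mean $\beta\mathbf 1\{\omega=\omega_v\}$. Give the remaining probability $2/3$ to one input of score $s$, whose label is $+1$ with probability $2/3$.

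The expected loss on this last input is at least $\frac23+\frac13|s-1|$. Using $\ell(t)\ge1-t$ on the inputs $(v,\omega)$ and (4) on the checks, we obtain

$$
L\ge\Big(\tfrac49+\tfrac29|s-1|\Big)+\Big(\tfrac14-\tfrac\beta8X\Big)+\Big(V-\tfrac1{12}|s-1|\Big).
$$

The witness has loss $L^*=\frac49+\frac14-\frac\beta8$. By (6), every weight vector of the wrong architecture has $L\ge L^*+\beta/32=L^*+3\epsilon$. By (5), we can choose $G$ of order $B^2$ with $\|w^*\|\le B$. Solving either task therefore identifies $\alpha^*$.

The two laws of the data at a block have Kullback–Leibler divergence $O(\beta^2n/G)$. If $n\le cB^2/\epsilon^2$ for a small absolute constant $c$, Pinsker's inequality and Lemma 3 bound the success probability by $\frac12+o(1)$ as $B\to\infty$. ∎

### C. The threshold for every fixed $\lambda$

*Proof of necessity in Theorem 1.* It suffices to bound the regret below when $n=\lfloor N/(1+\delta)\rfloor$ for a fixed $\delta>0$. We choose a large $\Lambda$, then a large $m$, and finally let $N\to\infty$. Constants $C,c$ may depend on $\lambda,\delta,\Lambda$, but not on $m$ or $N$. Put

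$$
\zeta^2=2(1+\delta/2)\log\Lambda,\qquad Z=2\Lambda m^2(1+e)+2\Lambda m+m^{2/5},\qquad G\sim N/Z .
$$

Use the blocks of Section IV-B with $\mu=m^{2/5}/Z$, $\rho=m^{1/5}$ and $b=0$. Add one example with margin $s$ and probability $2\Lambda m^2(1+e)/Z$. For each $(v,\omega)$ and each $\sigma=\pm1$, add a *coin* example with

$$
\text{margin}\ \ -ms+\sigma f_v(\omega),\qquad\text{probability}\ \ \frac{m+\sigma\zeta\sqrt m\,\mathbf 1\{\omega=\omega_v\}}{2ZG}.
$$

The identity $\ell(t)=-t+\ell(-t)$, applied to the coins, gives

$$
ZL=\Pi(s)-\zeta\sqrt m\,X+W,\qquad\Pi(s)=2\Lambda m^2\big((1+e)\ell(s)+s\big).\tag{7}
$$

Here $W/Z$ collects the losses of the checks and the terms $\ell(ms-\sigma f_v(\omega))$, weighted by their probabilities. By (4), $W\ge m^{3/5}V$. The convex function $\Pi$ is minimized at $s=1$ and has curvature of order $m^2$ near that point. Hence, for large $m$,

$$
\Pi(s)-\Pi(1)\ge m|s-1|-C.\tag{8}
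$$

*Step 1: wrong architectures.* By (6)–(8), every $\alpha\ne\alpha^*$ and every $w$ satisfy

$$
ZL\ge\Pi(1)-\tfrac34\zeta\sqrt m-C.\tag{9}
$$

*Step 2: the search cannot find $\alpha^*$.* Compare the visible coin counts of a block with their law when no state is planted. The likelihood ratio for either bit is an average of $\Lambda$ independent terms $\prod_\sigma(1+\sigma\zeta/\sqrt m)^{n_\sigma}$, where the $n_\sigma$ are the two counts at a state.

As $N\to\infty$ and then $m\to\infty$, each term converges in law to $\exp(\zeta'\gamma-\zeta'^2/2)$. Here $\gamma$ is standard normal, and $\zeta'^2=\zeta^2/(1+\delta)=2(1-t)\log\Lambda$ for some $t=t(\delta)\in(0,1)$.

For independent centered variables, the $(1+t)$-th absolute moment of the sum is at most twice the sum of those moments [23]. The limiting average $\overline{\mathcal L}$ therefore satisfies

$$
\mathbb E|\overline{\mathcal L}-1|^{1+t}\le8\Lambda^{-t}e^{t(1+t)\zeta'^2/2}=8\Lambda^{-t^3}.
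$$

Total variation is the mean of the bounded continuous function $(1-\cdot)_+$ of the likelihood ratio. So Lemma 3 applies for large $\Lambda$ and $m$, and $\mathbb P(\hat\alpha\ne\alpha^*)\ge\frac12-o(1)$.

*Step 3: training on all $N$ examples finds most planted states.* Let $\alpha=\alpha^*$. The empirical version of (7) is

$$
Z\widehat L=\widehat\Pi(s)-\sqrt m\,\operatorname{avg}\langle g_v,f_v\rangle+\widehat W .
$$

Here $g_v(\omega)$ is $ZG/(N\sqrt m)$ times the difference of the two coin counts at $(v,\omega)$. In the same order of limits, $g_v$ converges to a Gaussian vector with mean $\zeta\mathbf 1_{\omega_v}$ and identity covariance, and its moments stay bounded.

Add a slack state $0$ with $f_v(0)=s-\sum_\omega f_v(\omega)$ and $g_v(0)=0$. Including this state, put $g_v^+=\max_\omega g_v(\omega)$ and $Y_v=\sum_\omega f_v(\omega)_-$. The norm $\|f_v\|$ still refers to the original states.

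Call a block *regular* if $\|g_v\|_\infty\le m^{1/20}$ and none of its checks is starved. Call it *good* if it is regular and $g_v(\omega_v)$ exceeds every other entry by at least 1. By Bernstein's inequality, a block is irregular with probability at most $Ce^{-cm^{1/10}}$.

Put $\eta=1/400$. Since $\zeta-\sqrt{2\log(2\Lambda)}\to\infty$ as $\Lambda\to\infty$, Gaussian concentration lets us choose $\Lambda$ and then $m$ so that

$$
\mathbb P(v\text{ is not good})\le\eta,\qquad\mathbb E\big[g_v^+-g_v(\omega_v)\big]\le\eta/2.\tag{10}
$$

From now on the variables take their trained values. By (1) and (5), $|s|\le C\sqrt Z$. Replacing $\widehat\Pi$ by $\Pi$ therefore costs $o(1)$ in expectation as $N\to\infty$.

After multiplication by $Z/N$, the penalty of the trained weights is at least $\frac\lambda2\operatorname{avg}\|f_v\|^2$, and that of the witness is at most $Cm^{2/5}$. Also $\mathbb E\widehat W(w^*)\le Cm^{2/5}$. Comparison with the witness gives

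$$
\mathbb E\Big[\Pi(s)-\Pi(1)+\widehat W+\tfrac\lambda2\operatorname{avg}\|f_v\|^2\Big]\le\sqrt m\;\mathbb E\operatorname{avg}\big(\langle g_v,f_v\rangle-g_v(\omega_v)\big)+Cm^{2/5}.\tag{11}
$$

With the slack state included, $\langle g_v,f_v\rangle=g_v^+s-\sum_\omega(g_v^+-g_v(\omega))f_v(\omega)$. So a regular block satisfies

$$
\langle g_v,f_v\rangle\le g_v^++m^{1/20}\big(|s-1|+4Y_v\big)-\mathbf 1_{\rm good}\,|s-f_v(\omega_v)| .
$$

We have $\widehat W\ge\frac12m^{3/5}\operatorname{avg}(\mathbf 1_{\rm regular}Y_v)$. Together with (8), this lets us absorb the middle term into the left side of (11).

For an irregular block, use $\sqrt m\langle g_v,f_v\rangle\le\frac\lambda4\|f_v\|^2+m\|g_v\|^2/\lambda$. By Cauchy–Schwarz, the terms that involve $g_v$ on irregular blocks have expectation tending to zero with $m$. With (10), we obtain for large $m$

$$
\mathbb E\Big[\tfrac12\big(\Pi(s)-\Pi(1)\big)+\tfrac12\widehat W+\tfrac\lambda4\operatorname{avg}\|f_v\|^2+\sqrt m\operatorname{avg}\mathbf 1_{\rm good}|s-f_v(\omega_v)|\Big]\le\eta\sqrt m.\tag{12}
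$$

*Step 4: the test loss.* By (8) and (12), both $\mathbb E|s-1|$ and $\mathbb E\operatorname{avg}(\mathbf 1_{\rm regular}Y_v)$ tend to zero with $m$. We split $\mathbb E\operatorname{avg}|s-f_v(\omega_v)|$ into three parts.

- Good blocks contribute at most $\eta$, by (12).
- Other regular blocks satisfy $|s-f_v(\omega_v)|\le s+2Y_v$. By (10), they contribute at most $\eta+o(1)$.
- Irregular blocks contribute $o(1)$, by Cauchy–Schwarz, (12) and $|s|\le C\sqrt Z$.

Hence $\mathbb E|1-X|\le3\eta$ for large $m$.

The proof of (12) also applies to $N+1$ examples. Every check and coin has expected count at least $cm^{2/5}$, so Lemma 5 gives $\mathbb EW\le6\eta\sqrt m+1$. The nonnegative variable

$$
\Pi(s)-\Pi(1)+\zeta\sqrt m\,|1-X|+W
$$

therefore has mean at most $12\eta\zeta\sqrt m$. By Markov's inequality and (7), with probability at least $3/4$,

$$
ZR_S(\alpha^*)\le\Pi(1)-\tfrac78\zeta\sqrt m .
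$$

Combining this with (9) and Step 2 gives

$$
\liminf_{N\to\infty}\mathcal R(n,N)\ge\frac{\zeta\sqrt m/8-C}{4Z}>0.\qquad∎
$$

**Consequence for data splitting.** In the setting of Theorem 1, train on the first $n$ examples $S'$ and validate on the other $N-n$. By (1), the validation loss has mean squared error at most $C\sqrt N/(N-n)$ around $R_{S'}$. By Lemma 2, it is within $o(1)$ of $\mathrm{CV}_{S'}$ in mean whenever $n\to\infty$ and $N-n\gg\sqrt N$. Two conclusions follow.

- If $\sqrt N\ll N-n\ll N$, minimizing the validation loss has vanishing regret.
- For an even split, drawing the architecture from a softmax of the negative validation losses, at any fixed temperature, has worst-case regret bounded away from zero. Its selection probabilities are within $o(1)$ of those of a rule that sees only $S'$, so Step 2 applies to it.

## V. Conclusion

For a logistic last layer on bounded features, with $\lambda$ and the number of candidates fixed, uniformly reliable architecture search is possible exactly when it sees all but a vanishing fraction of the training data. This supports the concern about half-data search that motivated RARTS, although it says nothing about the consistency of the RARTS objective itself. For the hinge loss on a norm ball, evaluating an architecture costs as many examples as learning with it, up to a constant.

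The instances are worst-case constructions with very large constants. For a prescribed $\lambda$ and a fraction close to one, we prove only a positive regret; the nearly total gap requires $\lambda$ to be small. It remains open which conditions on the features are necessary for extrapolating cross-entropy learning curves, and how the threshold changes for exponentially large search spaces.

## References

[1] F. Xue, Y. Qi, and J. Xin, "RARTS: An efficient first-order relaxed architecture search method," *IEEE Access*, 2022. arXiv:2008.03901.

[2] H. Liu, K. Simonyan, and Y. Yang, "DARTS: Differentiable architecture search," *ICLR*, 2019.

[3] C. He, H. Ye, L. Shen, and T. Zhang, "MiLeNAS: Efficient neural architecture search via mixed-level reformulation," *CVPR*, 2020.

[4] A. Klein, S. Falkner, S. Bartels, P. Hennig, and F. Hutter, "Fast Bayesian optimization of machine learning hyperparameters on large datasets," *AISTATS*, 2017.

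[5] J. S. Rosenfeld, A. Rosenfeld, Y. Belinkov, and N. Shavit, "A constructive prediction of the generalization error across scales," *ICLR*, 2020.

[6] "How much is left to learn? Predicting model accuracy beyond the learning curve," arXiv:2612.50236.

[7] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, 1956.

[8] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[9] G. Valiant and P. Valiant, "The power of linear estimators," *FOCS*, 2011.

[10] J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman, "Estimating the fundamental limits is easier than achieving the fundamental limits," *IEEE Trans. Inf. Theory*, 2019.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018. arXiv:1805.01626.

[12] E. Blais, R. Ferreira Pinto Jr., and N. Harms, "VC dimension and distribution-free sample-based testing," *STOC*, 2021.

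[13] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[14] K. Rahnama Rad, W. Zhou, and A. Maleki, "Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions," *AISTATS*, 2020.

[15] R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani, "Near-optimal bounds for cross-validation via loss stability," *ICML*, 2013.

[16] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, 2010.

[17] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[18] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," *CRYPTO*, 1988.

[19] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

[20] E. Fischer, Y. Goldhirsh, and O. Lachish, "Testing formula satisfaction," *SWAT*, 2012.

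[21] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[22] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *JMLR*, 2002.

[23] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, 1965.
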